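# Nonparametric comparison of regression curves with jumps — the designs that permit root-n detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dette and Neumeyer compared two regression curves through a marked empirical process. It has a Gaussian limit and detects differences of parametric order when the covariates are i.i.d. with smooth positive densities, the sample sizes are proportional and the curves are twice continuously differentiable. We construct a process that has a Gaussian approximation for every pair of designs in $[0,1]$ and all sample sizes $n=n_1\le n_2$ with $n\to\infty$. The common curve is assumed to have bounded variation of order $s>1/2$, which allows piecewise Hölder functions with unknown jumps. The errors are independent with bounded third moments, and the variance functions have one-sided limits and are bounded away from zero.

We then characterize the designs for which differences of order $n^{-1/2}$ can be detected by a test whose asymptotic level holds uniformly on bounded sets of curves. The condition is that separating the two designs by $O(n^\gamma)$ intervals must eventually misplace at least $\epsilon n$ points, for some fixed $\epsilon>0$, where $\gamma=\max\{1/(2s),1/(s+1)\}$. Under this condition the new process gives an asymptotically distribution free test. For normal errors the condition is necessary for any test, and linear functionals of the process attain the local power envelope. For Hölder classes the same results hold with $\gamma=1/(2s)$, where necessity and optimality require a bound on the clustering of the first design.

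AMS Classification: Primary 62G10, Secondary 62G20, 60F17

Keywords and Phrases: comparison of regression curves, marked empirical process, arbitrary design, generalized variation, local alternatives, power envelope

## 1 Introduction

Suppose that two groups provide $N=n_1+n_2$ observations

$$Y_{ij}=f_i(X_{ij})+\sigma_i(X_{ij})\varepsilon_{ij},\qquad j=1,\dots,n_i,\quad i=1,2, \tag{1.1}$$

with design points $X_{ij}\in[0,1]$ and independent standardized errors $\varepsilon_{ij}$. We number the groups so that $n:=n_1\le n_2$ and study the testing problem

$$H_0:f_1=f_2\quad\text{versus}\quad H_1:f_1\ne f_2. \tag{1.2}$$

Partial sum processes for (1.2) were used by Delgado (1993) for equal designs and by Kulasekera (1995) for unequal ones. Dette and Neumeyer (2000, Theorem 2.2 and Remark 2.4) proved that a difference of two marked empirical processes of residuals has a Gaussian limit in the heteroscedastic model, and that it detects alternatives of order $N^{-1/2}$. They assume i.i.d. covariates with positive densities, at least two continuous derivatives of the densities and the curves, and $n_i/N\to\kappa_i\in(0,1)$. Their tightness argument uses fourth moments. The published version [Neumeyer and Dette (2003)] admits a wider range of bandwidths. Further tests are due to Munk, Neumeyer and Scholz (2007), Pardo-Fernández, Van Keilegom and González-Manteiga (2007) and Srihera and Stute (2010). The last paper obtains distribution free tests with weights chosen for maximal power.

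More recently, Song and Yuan (2026) and Sun and Dubey (2026) have used projections and products of residuals to reduce the effect of estimating nuisance functions. For the related expected conditional covariance, minimal Hölder conditions were reached by Newey and Robins (2018) and McClean, Balakrishnan, Kennedy and Wasserman (2024). Mou, Ding, Wainwright and Bartlett (2023) studied estimation without strict overlap. These results rest on i.i.d. sampling, which mixes the two designs very finely wherever their distributions overlap. They do not cover designs that are laid out deterministically or collected in batches.

For fixed designs, Gao and Han (2020) found estimation rates on two shifted grids. The closest general theory is that of Donoho (1994), Armstrong and Kolesár (2018, 2021) and Armstrong, Kolesár and Kwon (2020). It gives optimal or nearly optimal inference on a scalar parameter, for any design, as the solution of a convex program. It requires a convex class of curves, and for non-normal errors a Lindeberg condition on the resulting weights.

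The aim of this paper is to remove the design assumptions from the theorem of Dette and Neumeyer, and to find out exactly when its conclusion on local power remains attainable. We work with curves of bounded variation of order $s>1/2$, which may have jumps. We assume bounded third moments of the errors, and variance functions that have one-sided limits and are bounded away from zero. There are three main results.

1. A blockwise marked process is approximated by a time-changed Brownian motion with an explicit drift, for every sequence of designs (Theorem 2.2). Limiting design distributions need not exist, ties are allowed, and $n_1/n_2$ may tend to zero.
2. The approximating process can be made nondegenerate if and only if the designs cannot be almost separated by $O(n^\gamma)$ intervals, where $\gamma=\max\{1/(2s),1/(s+1)\}$. Otherwise, under normal errors, no test that keeps its level on bounded sets of curves detects alternatives of order $n^{-1/2}$ (Theorem 2.3).
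3. For normal errors we obtain the local power envelope of such tests, with its exact constant. Whenever the envelope stays above the level, it is attained by a linear functional of the process (Theorem 3.1).

For $s>1$ the balls of our class are not convex. This is the source of the exponent $1/(s+1)$, which asymptotically unbiased linear statistics cannot reach (Proposition 3.2). Hölder classes are treated in parallel. There the exponent is $1/(2s)$, and the converse statements need a bound on the clustering of the first design.

Several ingredients are familiar. Regressing the group label on the covariate goes back at least to Robinson (1988), and our sign-constrained version resembles the balancing weights of Zubizarreta (2015). Inverse variance weighting for (1.2) appears in Munk, Neumeyer and Scholz (2007). Bounding the contribution of each block follows Huber (1964); see Gannaz (2007) for a link between robust estimation and partially linear models. The converse uses a sparse mixture of the kind found in Cai and Low (2004), and Kotekal and Gao (2023) discuss location estimation under sparse shifts. To our knowledge the design criterion, the exponent $1/(s+1)$ and the efficient process for arbitrary designs are new.

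We consider only a scalar covariate and local alternatives, and our levels are conditional on the design. In i.i.d. models, unconditional methods can trade smoothness of the curve for smoothness of the density ratio. Those results are not contained in ours.

Section 2 defines the process and states the limit theorem and the design criterion. Section 3 compares it with other tests, and Section 4 deals with critical values and tuning. The proofs are collected in Section 5.

## 2 A blockwise marked process and its weak convergence

The design points form an arbitrary deterministic triangular array, and limits are taken as $n\to\infty$. Random designs with any joint distribution are covered by conditioning, provided that the assumptions on the errors hold conditionally. A function on $[0,1]$ is called *regulated* if it has finite one-sided limits everywhere. We assume throughout that the errors are independent and that

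$$E\varepsilon_{ij}=0,\quad E\varepsilon_{ij}^2=1,\quad \sup_{N,i,j}E|\varepsilon_{ij}|^3<\infty,\qquad \sigma_1,\sigma_2\text{ are regulated},\quad \inf_{i,x}\sigma_i(x)>0. \tag{2.1}$$

Fix $s>1/2$ and put $d=\lceil s\rceil$. For a compact interval $J$ let $\operatorname{err}(f,J)=\inf_P\sup_J|f-P|$, where $P$ ranges over the polynomials of degree less than $d$. Define

$$\|f\|_V=\|f\|_\infty+\sup\Big(\sum_\nu \operatorname{err}(f,J_\nu)^{1/s}\Big)^s,\qquad 
\|f\|_H=\|f\|_\infty+\sup_{x\ne y}\frac{|f^{(d-1)}(x)-f^{(d-1)}(y)|}{|x-y|^{s-d+1}}.$$

The first supremum runs over all finite families of compact subintervals of $[0,1]$ with disjoint interiors. The quasi-norm $\|\cdot\|_V$ defines the functions of *bounded variation of order $s$*, a class known from spline approximation [see Brudnyi (1974)]. For $s=1$ this is ordinary bounded variation.

Taylor's formula gives $\operatorname{err}(f,J)\le\|f\|_H|J|^s$, and hence $\|f\|_V\le2\|f\|_H$. A function consisting of finitely many Hölder pieces also has finite $\|f\|_V$. The curves of Dette and Neumeyer belong to both classes with $s=2$. We treat two cases together:

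$$\begin{aligned}
\text{case V:}&\quad \|f\|=\|f\|_V,\qquad \gamma=\max\Big\{\frac1{2s},\frac1{s+1}\Big\};\\
\text{case H:}&\quad \|f\|=\|f\|_H,\qquad \gamma=\frac1{2s}.
\end{aligned}\tag{2.2}$$

In both cases $0<\gamma<1$.

**Blocks.** List the pooled design as $x_1\le\dots\le x_N$, with responses $y_l$. Put $a_l=1$ for members of the first sample and $a_l=0$ otherwise. Within a group of tied points the labels are spread evenly: if a proportion $\bar a$ of the group belongs to the first sample, its $\nu$-th member has the label $\lfloor\nu\bar a\rfloor-\lfloor(\nu-1)\bar a\rfloor$. The ordering does not use the responses.

For $1\le m\le n$, cut the list after the $\lfloor jn/m\rfloor$-th member of the first sample, $j=1,\dots,m-1$. This gives blocks $B_1,\dots,B_m$. Let $J_j$ be the smallest interval containing the design points of $B_j$, and let $t_j$ be its right endpoint. Let $u_j$ and $v_j$ count the members of the first and second sample in $B_j$, and put

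$$k=\lceil n/m\rceil,\qquad \bar a_j=\frac{u_j}{u_j+v_j},\qquad h_j=\frac{u_jv_j}{u_j+v_j}.$$

Then $1\le u_j\le k$ and $n\le km\le2n$.

**Contrasts.** On each block let $(\pi_l)_{l\in B_j}$ minimize $\sum_{l\in B_j}\pi_l^2$ subject to

$$0\le\pi_l\le1,\qquad \sum_{l\in B_j}(a_l-\pi_l)x_l^\nu=0\quad(\nu=0,\dots,d-1). \tag{2.3}$$

The constraints are met by $\pi=a$, so there is a unique solution for every design. Set

$$w_l=a_l-\pi_l,\qquad \eta(m)=\frac1n\sum_{j=1}^m\sum_{l\in B_j}(\pi_l-\bar a_j)^2.$$

Take integers $m_-\le m_+$ with

$$m_-/n^\gamma\to\infty,\qquad m_+/m_-\to\infty,\qquad m_+/n\to0, \tag{2.4}$$

and from now on let $m$ minimize $\eta$ over $\{m_-,\dots,m_+\}$. This choice depends on the design only. For $s\le1$ we have $\pi_l=\bar a_j$ on $B_j$, so any $m$ in this range will do.

**Proposition 2.1.** *For every sequence of designs, $|w_l|\le1$ and $\sum_{l\in B_j}|w_l|\le2k$. If (2.4) holds, then $\eta(m)\to0$.*

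Thus the weights remove polynomials exactly, and yet they are close to the weights of a plain difference of two block means.

**Marks.** Let $S_j=n^{-1/2}\sum_{l\in B_j}w_ly_l$, let $\theta=k^{-1/(2s)}$, and put

$$\psi_j(z)=\begin{cases}z&\text{in case V with }s\le1,\\ \theta\tanh(z/\theta)&\text{in case V with }s>1,\\ z\,I\{|J_j|\le(mn^\gamma)^{-1/2}\}&\text{in case H.}\end{cases}\tag{2.5}$$

The bounded transformation limits the effect of a block that contains a jump.

Let $b=\lceil\sqrt m\,\rceil$, and let $\hat\sigma_{ij}^2$ be the empirical variance, with divisor $b$, of the last $b$ responses of sample $i$ that precede $B_j$ in the list. If there are fewer than $b$ of them, or if the value is zero, put $\hat\sigma_{ij}^2=1$. Define

$$\hat c_j=\frac1{(1-\bar a_j)\hat\sigma_{1j}^2+\bar a_j\hat\sigma_{2j}^2},\qquad T_j=\hat c_j\psi_j(S_j),\qquad \hat\lambda_j=\frac{\hat c_jh_j}{n}.$$

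Let $c_j$ and $\lambda_j$ be defined like $\hat c_j$ and $\hat\lambda_j$, with $\sigma_i^2(t_j)$ in place of $\hat\sigma_{ij}^2$. The marked process and its information function are

$$\hat R_N(t)=\sum_{j=1}^mT_jI\{t_j\le t\},\qquad 
\Lambda_N(t)=\sum_{j=1}^m\lambda_jI\{t_j\le t\}=\frac1n\sum_{t_j\le t}\frac{u_jv_j}{\sigma_1^2(t_j)v_j+\sigma_2^2(t_j)u_j}. \tag{2.6}$$

We consider curves of the form

$$f_2=f_N,\qquad f_1=f_N+\Delta/\sqrt n,\qquad \sup_N\|f_N\|<\infty,\quad \Delta\text{ regulated}. \tag{2.7}$$

The null hypothesis corresponds to $\Delta=0$.

**Theorem 2.2.** *Assume (2.1), (2.4) and (2.7), in case V or H, and let $\omega$ be a bounded function. For every sequence of designs there are, on suitable probability spaces, standard Brownian motions $W_N$ such that*

$$\max_{\nu\le m}\Big|\sum_{j\le\nu}\omega(t_j)T_j-W_N\Big(\sum_{j\le\nu}\omega^2(t_j)\lambda_j\Big)-\sum_{j\le\nu}\omega(t_j)\Delta(t_j)\lambda_j\Big|=o_p(1). \tag{2.8}$$

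*Moreover, $\sum_j|\hat\lambda_j-\lambda_j|=o_p(1)$. In particular, the choice $\omega=1$ gives*

$$\sup_{t\in[0,1]}\Big|\hat R_N(t)-W_N(\Lambda_N(t))-\int_{[0,t]}\Delta\,d\Lambda_N\Big|=o_p(1).$$

The next question is when $\Lambda_N(1)$ stays away from zero. Define

$$M_N(q)=\min_U\big(\#\{j:X_{1j}\notin U\}+\#\{j:X_{2j}\in U\}\big),$$

where $U$ ranges over the unions of at most $q$ intervals. This is the number of points misplaced by the best separation of the two designs with $q$ intervals.

Write $E_{f,\Delta}$ for expectation when $f_2=f$ and $f_1=f+\Delta/\sqrt n$. Fix $\alpha\in(0,1)$. A sequence of tests $\phi_N$ is called *valid* if

$$\limsup_{N}\ \sup_{\|f\|\le V}E_{f,0}\,\phi_N\le\alpha\qquad\text{for every }V<\infty. \tag{2.9}$$

For the converse statements in case H, and only there, we need a constant $C_1$ such that

$$\#\{j:X_{1j}\in J\}\le C_1(n|J|+\log n)\qquad\text{for all intervals }J. \tag{2.10}$$

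**Theorem 2.3.** *Assume (2.1). In case V the following statements are equivalent for every sequence of designs.*

*(i)* $\displaystyle\inf_{A>0}\ \liminf_N\ M_N(An^\gamma)/n>0$.

*(ii) There are $m_-,m_+$ satisfying (2.4) for which $\liminf_N\Lambda_N(1)>0$.*

*(iii) For normal errors there are a valid sequence of tests, a curve $f$ with $\|f\|<\infty$ and a regulated $\Delta$ such that $\liminf_NE_{f,\Delta}\,\phi_N>\alpha$.*

*In case H, statements (i) and (ii) are equivalent and imply (iii) for every sequence of designs, and all three are equivalent under (2.10).*

When the designs have limiting distributions, Theorem 2.2 becomes an ordinary weak convergence result. Let $\hat\mu_i$ denote the empirical distribution of the $i$-th design.

**Corollary 2.4.** *In addition to the assumptions of Theorem 2.2, let $\omega$ be regulated and $n_i/N\to\kappa_i\in(0,1)$. Let $\mu_1,\mu_2$ be atomless distributions with densities $r_1,r_2$ with respect to some measure $\mu$. Suppose that*

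$$\sup_U|\hat\mu_i(U)-\mu_i(U)|\to0,\qquad i=1,2, \tag{2.11}$$

*where $U$ ranges over the unions of at most $m_+$ intervals. Then $\int_{[0,t]}\omega\,d\hat R_N$ converges weakly in $D[0,1]$ to $W(\int_0^t\omega^2d\Lambda)+\int_0^t\omega\Delta\,d\Lambda$, where $W$ is a standard Brownian motion and*

$$d\Lambda=\frac{\kappa_2r_1r_2}{\sigma_1^2\kappa_2r_2+\sigma_2^2\kappa_1r_1}\,d\mu\qquad(0/0=0).$$

*The measure $\Lambda$ is nonzero if and only if $\mu_1$ and $\mu_2$ are not mutually singular.*

**Remark 2.5.** Unions of $m_+$ intervals have VC dimension $2m_+=o(n)$. Hence (2.11) holds in probability for i.i.d. designs from any atomless distributions, and a subsequence argument extends the corollary to this situation. Condition (2.11) also holds if the empirical distribution functions converge uniformly at the rate $o(n^{-\gamma})$ and $m_+/n^\gamma$ grows slowly enough.

In the setting of Dette and Neumeyer (2000), the weight

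$$\omega=2\sqrt{\kappa_1}\,(\sigma_1^2\kappa_2r_2+\sigma_2^2\kappa_1r_1)$$

gives their covariance (2.12), and $\omega/(\kappa_1r_1+\kappa_2r_2)$ gives their covariance (2.13). Since $\Delta/\sqrt N\sim\sqrt{\kappa_1}\Delta/\sqrt n$, the drifts also agree with their Remark 2.4. Both of their limits are therefore weighted versions of the limit above.

**Remark 2.6.** Limiting densities do not decide whether root-$n$ detection is possible. Let $n_1=n_2=RL$ and $x_l=l/N$, and let the two samples alternate in $2R$ runs of length $L$. Both designs converge to the uniform distribution as soon as $R\to\infty$, and (2.10) holds.

Here $M_N(R)=0$. Also $M_N(q)\ge(R-2q)L$, because the indicator of a union of $q$ intervals is constant on at least $R-2q$ of the $R$ consecutive pairs of runs. So (i) holds exactly when $R/n^\gamma\to\infty$. For $s=2$ this means $R\gg n^{1/4}$ in the Hölder class, and $R\gg n^{1/3}$ in the class that admits jumps.

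## 3 Some remarks on competing tests

The function $\Lambda_N$ bounds the local power of every valid test, even of one that knows the variance functions. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Theorem 3.1.** *Assume (2.1).*

*(a) Let the errors be normal, and in case H assume (2.10). For every valid sequence $\phi_N$ there is a sequence $A_N\to\infty$ with the following property. If (2.4) holds with $m_+\le A_Nn^\gamma$, then for every $f$ with $\|f\|<\infty$ and every regulated $\Delta$,*

$$E_{f,\Delta}\,\phi_N\le\Phi\Big(\Big(\int\Delta^2d\Lambda_N\Big)^{1/2}-z_{1-\alpha}\Big)+o(1). \tag{3.1}$$

*(b) Let (2.4) hold, let $\Delta$ be regulated, and suppose that $\liminf_N\int\Delta^2d\Lambda_N>0$. Then the test that rejects when*

$$\sum_j\Delta(t_j)T_j>z_{1-\alpha}\Big(\sum_j\Delta^2(t_j)\hat\lambda_j\Big)^{1/2}$$

*is valid and satisfies (3.1) with equality. This holds for all errors satisfying (2.1).*

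The proof of (a) explains the two exponents in case V. A function with $m$ steps of height $n^{-1/2}$ has a quasi-norm of order at most $m^s/\sqrt n$, which leads to $1/(2s)$. Statistically, it can be imitated by slightly more than $\sqrt m$ randomly placed steps of height about $\sqrt{m/n}$. The imitation has a quasi-norm of about $m^{(s+1)/2}/\sqrt n$. This is smaller when $s>1$, and it leads to $1/(s+1)$.

The processes of Delgado, of Kulasekera, and of Dette and Neumeyer are linear in the responses. Statistics of this type cannot reach an exponent below $1/2$ in case V, however large $s$ is.

**Proposition 3.2.** *Let $Z_N=\sum_lb_ly_l$ have nonrandom coefficients with $\sum_lb_l^2=O(1)$, and suppose that $\sup_{\|f\|_V\le1}|E_{f,0}Z_N|\to0$. If $M_N(A\sqrt n)=o(n)$ for some $A$, then $E_{f,\Delta}Z_N\to0$ for every $f$ with $\|f\|_V<\infty$ and every regulated $\Delta$.*

For example, take $s=2$ and $n^{1/3}\ll R\le n^{1/2}$ in Remark 2.6. Every such linear statistic then has vanishing drift, while $\hat R_N$ detects a shift of order $n^{-1/2}$.

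## 4 Critical values and the number of blocks

Because the time change in Theorem 2.2 can be estimated, critical values require no resampling. Consider the Kolmogorov–Smirnov statistic

$$K_N=\Big(\sum_{j=1}^m\hat\lambda_j\Big)^{-1/2}\max_{\nu\le m}\Big|\sum_{j\le\nu}T_j\Big|,$$

and reject $H_0$ if $K_N$ exceeds the $(1-\alpha)$-quantile of $\sup_{0\le t\le1}|W(t)|$.

**Theorem 4.1.** *Assume (2.1), (2.4) and $\liminf_N\Lambda_N(1)>0$. Under (2.7) with $\Delta=0$, the statistic $K_N$ converges in distribution to $\sup_{0\le t\le1}|W(t)|$, and the test is valid. If $\Delta$ is regulated and $\liminf_N\sup_t|\int_{[0,t]}\Delta\,d\Lambda_N|>0$, then the lower limit of the power under (2.7), with $A\Delta$ in place of $\Delta$, tends to one as $A\to\infty$.*

For i.i.d. designs as in Remark 2.5, every choice satisfying (2.4) gives the same limit. For a general design, fix a proportion $\epsilon\in(0,1)$ and set

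$$q_N=\max\{q\in\mathbb N_0:q\le n/\log n,\ M_N(q)\ge\epsilon n\},\qquad m_+=\lfloor q_N/2\rfloor,\qquad m_-=\big\lceil(m_+n^\gamma)^{1/2}\big\rceil. \tag{4.1}$$

Section 5.6 shows that this choice satisfies the assumptions of Theorem 4.1 whenever $\epsilon$ is smaller than the infimum in Theorem 2.3(i). These statements are asymptotic. We have not investigated finite sample performance.

## 5 Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $N$ or on the auxiliary number $\epsilon$ used below. Put $p=1/s$ and $e_l=y_l-Ey_l$, and let $\tau_l^2=Ee_l^2$. Define

$$L_x(u,v)=\frac{uv}{\sigma_1^2(x)v+\sigma_2^2(x)u},\qquad u,v\ge0,$$

with $L_x(0,0)=0$. This function is homogeneous of degree one, Lipschitz continuous uniformly in $x$, and bounded by $Cu$. We have $\lambda_j=L_{t_j}(u_j,v_j)/n\le C/m$.

A *stretch* is a set of consecutive indices. Given $\epsilon>0$, the interval $[0,1]$ has a finite partition into intervals, possibly degenerate, on which the regulated functions $\sigma_1,\sigma_2,\Delta$ oscillate by at most $\epsilon$. This cuts the list into a bounded number of stretches, and all but a bounded number of blocks lie within one of them. We refer to this as *localization*.

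### 5.1 Proof of Proposition 2.1

By (2.3), $w_l\in[0,1]$ if $a_l=1$, and $w_l\in[-1,0]$ if $a_l=0$. The weights sum to zero on each block. Hence $\sum_{B_j}|w_l|=2\sum_{B_j}a_lw_l\le2k$.

For the moment let $m\le n$ be arbitrary, and put

$$D(m)=\frac1n\sum_j\sum_{l\in B_j}(a_l-\bar a_j)^2=\frac1n\sum_jh_j\in[0,1].$$

We claim that for every $z\in[0,1]^N$,

$$D(m)\le\frac1n\sum_l(a_l-z_l)^2+\frac4m\sum_{l<N}|z_{l+1}-z_l|. \tag{5.1}$$

Let $z_*$ be the minimum of $z$ on $B_j$. Replacing $z_l$ by $z_*$ does not increase $(a_l-z_l)^2$ if $a_l=0$, and increases it by at most $2(z_l-z_*)$ if $a_l=1$. The total increase on $B_j$ is thus at most $2k$ times the oscillation of $z$ there. Since $\bar a_j$ is the best constant fit and $2k/n\le4/m$, (5.1) follows.

The constraints (2.3) are affine, so Lagrange multipliers exist. Thus for each block there is a polynomial $P$ of degree less than $d$ such that $\pi_l$ minimizes $z^2-2P(x_l)z$ over $z\in[0,1]$. That is,

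$$\pi_l=\min\{1,\max\{0,P(x_l)\}\}.$$

This has two consequences. First, the variation of $\pi$ within a block is at most $d-1$, so $\sum_l|\pi_{l+1}-\pi_l|\le dm$. Second, $w_l(\pi_l-P(x_l))\ge0$, as is seen by considering $P(x_l)>1$ and $P(x_l)<0$. Since $w$ is orthogonal to $P$ and to constants on $B_j$, we obtain $\sum_{B_j}w_l(\pi_l-\bar a_j)\ge0$. Expanding $a_l-\bar a_j=w_l+(\pi_l-\bar a_j)$ now gives

$$D(m)\ge\frac1n\sum_lw_l^2+\eta(m).$$

Apply (5.1) with $m'$ blocks to the vector $z=\pi$ computed from $m$ blocks. The result is

$$\eta(m)\le D(m)-D(m')+4dm/m'.$$

Let $L$ be the largest integer with $m_-L^L\le m_+$. Then $L\to\infty$ by (2.4). Sum the last inequality over $m=m_-L^\nu$, $m'=mL$, for $\nu=0,\dots,L-1$. The right sides add up to at most $1+4d$. Hence the minimum of $\eta$ is at most $(1+4d)/L\to0$. □

### 5.2 Proof of Theorem 2.2

Write $S_j=\xi_j+\delta_j+\beta_j$, where

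$$\xi_j=\frac1{\sqrt n}\sum_{l\in B_j}w_le_l,\qquad \delta_j=\frac1n\sum_{l\in B_j}w_la_l\Delta(x_l),\qquad \beta_j=\frac1{\sqrt n}\sum_{l\in B_j}w_lf_N(x_l).$$

Proposition 2.1, the constraints (2.3) and the Marcinkiewicz–Zygmund inequality give

$$E\xi_j^2\le\frac Cm,\qquad E|\xi_j|^3\le\frac C{m^{3/2}},\qquad|\delta_j|\le\frac Cm,\qquad|\beta_j|\le\frac{2k}{\sqrt n}\operatorname{err}(f_N,J_j). \tag{5.2}$$

Call $B_j$ *mixed* if $v_j\ge1$. On any other block $w=0$ and $h_j=0$, so such a block contributes nothing. We use two lemmas, which are proved in Sections 5.3 and 5.4.

**Lemma 5.1.** *Under the assumptions of Theorem 2.2 there is a constant $C_0$ such that $P(\max_j\hat c_j>C_0)\to0$, and such that $\tilde c_j=\min(\hat c_j,C_0)$ satisfies*

$$\frac1m\sum_{j:\,B_j\text{ mixed}}E(\tilde c_j-c_j)^2\to0.$$

**Lemma 5.2.** *Under the assumptions of Theorem 2.2 we have $\psi_j(S_j)=\xi_j+\delta_j+\rho_j+\rho_j'$, where $\rho_j$ and $\rho_j'$ are functions of the errors in $B_j$, and*

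$$\sum_jE|\rho_j|\to0,\qquad E\rho_j'=0,\qquad\sum_jE\rho_j'^2\to0.$$

Put $\omega_j=\omega(t_j)$. By Lemma 5.1 we may replace $\hat c_j$ by $\tilde c_j$. The same lemma and $h_j/n\le2/m$ give $\sum_j|\hat\lambda_j-\lambda_j|=o_p(1)$.

The weight $\tilde c_j$ is bounded and depends only on earlier blocks. Hence the partial sums of $\omega_j\tilde c_j\rho_j'$ and of $\omega_j(\tilde c_j-c_j)\xi_j$ are martingales. Their terminal variances tend to zero by the two lemmas and (5.2). Also

$$\sum_jE|\tilde c_j\rho_j|+\sum_jE|(\tilde c_j-c_j)\delta_j|\to0.$$

Doob's inequality therefore yields

$$\max_\nu\Big|\sum_{j\le\nu}\omega_jT_j-\sum_{j\le\nu}\omega_jc_j(\xi_j+\delta_j)\Big|=o_p(1). \tag{5.3}$$

Define $\xi_j^0$ and $\delta_j^0$ like $\xi_j$ and $\delta_j$, with $a_l-\bar a_j$ in place of $w_l$. Then

$$\sum_jE(\xi_j-\xi_j^0)^2\le C\eta(m),\qquad\sum_j|\delta_j-\delta_j^0|\le C\eta(m)^{1/2},$$

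where the second bound uses the Cauchy–Schwarz inequality and $\sum_la_l=n$. By Proposition 2.1 and Doob's inequality, (5.3) remains true with $\xi_j^0+\delta_j^0$ in place of $\xi_j+\delta_j$.

We have $u_j(1-\bar a_j)=v_j\bar a_j=h_j$. If $\sigma_1,\sigma_2,\Delta$ were constant on $B_j$, it would follow that $c_j\delta_j^0=\Delta(t_j)\lambda_j$ and

$$c_j^2\operatorname{Var}\xi_j^0=\frac{c_j^2h_j}n\big\{(1-\bar a_j)\sigma_1^2(t_j)+\bar a_j\sigma_2^2(t_j)\big\}=\lambda_j.$$

By localization, the errors in these two identities are at most $C\epsilon/m$, except on a bounded number of blocks, where they are at most $C/m$. Since $\epsilon$ is arbitrary,

$$\sum_j|c_j\delta_j^0-\Delta(t_j)\lambda_j|+\sum_j|c_j^2\operatorname{Var}\xi_j^0-\lambda_j|\to0. \tag{5.4}$$

We now use the following result of Sakhanenko (1985). Independent centered random variables $Z_1,\dots,Z_m$ with finite third moments can be realized together with a standard Brownian motion $W$ so that

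$$E\max_{\nu\le m}\Big|\sum_{j\le\nu}Z_j-W\Big(\sum_{j\le\nu}EZ_j^2\Big)\Big|^3\le C\sum_jE|Z_j|^3,$$

with an absolute constant $C$. Take $Z_j=\omega_jc_j\xi_j^0$. Since $\sum_{B_j}(a_l-\bar a_j)^2\le k$, the right side is $O(m^{-1/2})$. Assertion (2.8) follows from (5.3), (5.4) and the uniform continuity of Brownian motion on bounded intervals. □

### 5.3 Proof of Lemma 5.1

The empirical variance of $b$ responses is at least $(2b)^{-1}$ times the sum of the squared differences within $\lfloor b/2\rfloor$ disjoint pairs. These differences are independent. Each of them, say $Z$, satisfies $EZ^2\ge c$ and $E|Z|^3\le C$. Hölder's inequality gives

$$c\le EZ^2\le c/2+C^{2/3}P(Z^2>c/2)^{1/3},$$

so $P(Z^2>c/2)$ is bounded away from zero. By Hoeffding's inequality there is $c'>0$ with $P(\hat\sigma_{ij}^2<c')\le e^{-c'b}$ for all $i,j$. Since $me^{-c'b}\to0$, the first assertion holds for any constant $C_0\ge1/c'$. We take $C_0$ so large that also $c_j\le C_0$ for all $j$.

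Next we include $f_N$ in the localization. In both cases $\sup_N\|f_N\|_V<\infty$. Put $l_0=1$, and let $l_{\nu+1}$ be the first index after $l_\nu$ with $\operatorname{err}(f_N,[x_{l_\nu},x_{l_{\nu+1}}])>\epsilon$, as long as there is one. These intervals have disjoint interiors, so there are at most $(\|f_N\|_V/\epsilon)^p$ of them.

Start a new stretch at each $l_\nu$. On every such stretch $f_N$ is within $\epsilon$ of a polynomial of degree less than $d$. There the polynomial is bounded by $\|f_N\|_\infty+\epsilon$ and has at most $d$ monotone pieces. So the stretch can be cut into a bounded number of parts on which the polynomial oscillates by at most $\epsilon$. Altogether we obtain at most $K(\epsilon)$ stretches, with $K(\epsilon)$ independent of $N$, on each of which $f_N,\Delta,\sigma_1,\sigma_2$ oscillate by at most $3\epsilon$.

Call a mixed block *good* if it lies in one stretch and is preceded by at least $b$ mixed blocks lying in the same stretch. At most $K(\epsilon)(b+1)=o(m)$ mixed blocks are not good. Every mixed block contains members of both samples. Therefore, for a good block, the responses used in $\hat\sigma_{1j}^2$ and $\hat\sigma_{2j}^2$ come from its own stretch. The von Bahr–Esseen inequality with exponent $3/2$, applied to the centered squared errors, gives

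$$E|\hat\sigma_{ij}^2-\sigma_i^2(t_j)|\le C(\epsilon+b^{-1/3}),\qquad 0<\epsilon\le1.$$

The map $z\mapsto\min(1/z,C_0)$ is bounded and Lipschitz continuous on $(0,\infty)$. Hence $E(\tilde c_j-c_j)^2\le C(\epsilon+b^{-1/3})$ for good blocks, and this expectation is bounded for the others. Let $n\to\infty$ and then $\epsilon\to0$. □

### 5.4 Proof of Lemma 5.2

The intervals $J_j$ have disjoint interiors, so $\sum_j\operatorname{err}(f_N,J_j)^p\le C$.

*Case V with $s\le1$.* Take $\rho_j=\beta_j$ and $\rho_j'=0$. By (5.2) and Hölder's inequality,

$$\sum_j|\beta_j|\le Ckn^{-1/2}m^{1-s}\le C\sqrt n\,m^{-s}\to0.$$

*Case H.* Let $\ell=(mn^\gamma)^{-1/2}$. For blocks with $|J_j|\le\ell$ take $\rho_j=\beta_j$ and $\rho_j'=0$. The sum of $|\beta_j|$ over these blocks is at most

$$C\sqrt n\,\ell^s=C(n^\gamma/m)^{s/2}\to0.$$

There are at most $1/\ell=o(m)$ other blocks. For them take $\rho_j=-\delta_j$ and $\rho_j'=-\xi_j$, and apply (5.2).

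*Case V with $s>1$.* Here $p<1$, $\gamma=p/(1+p)$ and $\theta=k^{-p/2}$. Put $\zeta=k^{1+p}/n$. Then

$$\frac1{m\theta^2}\le\zeta\le C\frac{n^p}{m^{1+p}}\to0.$$

Write $\psi=\psi_j$ and $\chi(z)=\psi(z)-z$. The function $\chi$ is odd and satisfies

$$|\chi(z)|\le\min(|z|,z^2/\theta),\qquad|\chi'(z)|\le z^2/\theta^2,\qquad|\chi'''(z)|\le2/\theta^2.$$

Set $\rho_j'=\chi(\xi_j)-E\chi(\xi_j)$ and

$$\rho_j=\{\psi(S_j)-\psi(\xi_j+\delta_j)\}+\{\chi(\xi_j+\delta_j)-\chi(\xi_j)\}+E\chi(\xi_j). \tag{5.5}$$

This gives the required decomposition. By (5.2),

$$\sum_jE\rho_j'^2\le\theta^{-1}\sum_jE|\xi_j|^3\le C\zeta^{1/2}.$$

The first term in (5.5) is bounded in absolute value by $\min(|\beta_j|,2\theta)\le(2\theta)^{1-p}|\beta_j|^p$. The sum of these bounds is at most

$$C\theta^{1-p}(k/\sqrt n)^p=C\zeta^{p/2}.$$

The second term has expected absolute value at most $2|\delta_j|(E\xi_j^2+\delta_j^2)/\theta^2$. Summing over $j$ gives at most $C/(m\theta^2)\le C\zeta$.

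For the third term we use Lindeberg's method. Replace the summands of $\xi_j$, one at a time, by independent centered normal variables with the same variances. By Taylor's formula this changes $E\chi(\xi_j)$ by at most

$$C\theta^{-2}n^{-3/2}\sum_{l\in B_j}|w_l|^3\le C\theta^{-2}kn^{-3/2}.$$

After all replacements the expectation is zero, because $\chi$ is odd. Hence

$$\sum_j|E\chi(\xi_j)|\le Ck^pn^{-1/2}\le C\zeta^{1/2},$$

where we used $2p\le1+p$. All four bounds tend to zero. □

### 5.5 Proof of Theorem 3.1

Part (b) follows from Theorem 2.2 with $\omega=\Delta$, applied under the null hypothesis and under the alternative. The uniformity in (2.9) holds because that theorem allows every bounded sequence $f_N$.

For part (a) we first deal with ties. Call a group of tied points *split* if it meets two or more blocks. Define the *cells* to be the split groups, together with the nonempty sets that remain of the blocks when the split groups are removed. There are at most $2m$ cells. Each cell $\Gamma$ is a stretch, and the intervals $J_\Gamma$ spanned by the cells are pairwise disjoint. For any index set $\Gamma$ let

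$$Q(\Gamma)=\min_{z\in\mathbb R}\sum_{l\in\Gamma}\frac{(a_l\Delta(x_l)-z)^2}{\tau_l^2}.$$

**Lemma 5.3.** *Assume (2.1) and (2.4), and let $\Delta$ be regulated. Then*

$$\sum_{\text{cells }\Gamma}Q(\Gamma)\le\sum_jQ(B_j)+Cm,\qquad\frac1n\sum_jQ(B_j)\le\int\Delta^2d\Lambda_N+o(1).$$

**Proof.** The set function $Q$ is superadditive on disjoint sets. If a set consists of $u$ and $v$ members of the two samples, all located at $x$, its value is $\Delta^2(x)L_x(u,v)$.

Let $\Gamma$ be a split group. Because its labels are spread evenly, the two counts in $\Gamma\cap B_j$ differ by less than one from $|\Gamma\cap B_j|/|\Gamma|$ times the counts in $\Gamma$. Homogeneity and Lipschitz continuity of $L_x$ give

$$\frac{|\Gamma\cap B_j|}{|\Gamma|}\,Q(\Gamma)\le Q(\Gamma\cap B_j)+C.$$

There are at most $2m$ nonempty intersections of this kind. Summing over them, and using superadditivity within each block, proves the first inequality.

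For the second inequality we localize. On a block lying in one stretch, replacing $\sigma_i(x_l)$ by $\sigma_i(t_j)$ changes the criterion by a factor $1+O(\epsilon)$. For $|z|\le\|\Delta\|_\infty$, replacing $\Delta(x_l)$ by $\Delta(t_j)$ changes at most $k$ terms, each by $O(\epsilon)$. Thus $Q(B_j)\le n\Delta^2(t_j)\lambda_j+C\epsilon k$. On the bounded number of other blocks, the choice $z=0$ gives $Q(B_j)\le Ck$. □

We also need a bound for step functions. If $G=\sum_\nu z_\nu I_{I_\nu}$ with pairwise disjoint compact intervals $I_\nu$, then

$$\|G\|_V\le(1+4^s)\Big(\sum_\nu|z_\nu|^p\Big)^s. \tag{5.6}$$

Indeed, if an interval $J$ contains no endpoint of any $I_\nu$, then $G$ is constant on $J$. Otherwise every $I_\nu$ that meets $J$ has an endpoint in $J$, and $\operatorname{err}(G,J)^p$ is at most the sum of $|z_\nu|^p$ over these $\nu$. Each endpoint belongs to at most two nondegenerate intervals of a family with disjoint interiors. This proves (5.6).

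By (2.9) and a diagonal argument there is a sequence $V_N\to\infty$ with

$$\sup_{\|f\|\le V_N}E_{f,0}\,\phi_N\le\alpha+o(1). \tag{5.7}$$

Put $A_N=\min(V_N^{1/(4s)},\log n)$ and suppose that $m\le A_Nn^\gamma$. Fix $f$ and $\Delta$. By the quasi-triangle inequality, $\|G\|=o(V_N)$ implies $\|f+G\|\le V_N$ for large $n$.

Equip $\mathbb R^N$ with the inner product $\langle z,z'\rangle=\sum_lz_lz_l'/\tau_l^2$ and the corresponding norm $|\cdot|_\tau$. Identify functions with their vectors of values at the design points, and put $\delta^*=(a_l\Delta(x_l)/\sqrt n)_{l\le N}$. Then $|\delta^*|_\tau\le C$. We shall find functions $g=g_N$ such that

$$|\delta^*-g|_\tau^2\le\int\Delta^2d\Lambda_N+o(1),\qquad E_{f+g,0}\,\phi_N\le\alpha+o(1). \tag{5.8}$$

The Neyman–Pearson lemma, applied to the normal distributions with means $f+g$ and $f+\delta^*$, then gives (3.1).

*Case V.* Let $g=\sum_\Gamma g_\Gamma I_{J_\Gamma}$, where $g_\Gamma$ is the mean of $\delta^*$ over the cell $\Gamma$ with weights $\tau_l^{-2}$. As a vector, $g$ is an orthogonal projection of $\delta^*$. We have $|g_\Gamma|\le C/\sqrt n$ and $|\delta^*-g|_\tau^2=n^{-1}\sum_\Gamma Q(\Gamma)$. The first part of (5.8) follows from Lemma 5.3 and $m=o(n)$.

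If $s\le1$, then (5.6) gives $\|g\|_V\le Cm^s/\sqrt n\le CA_N^s=o(V_N)$. The second part of (5.8) follows from (5.7).

If $s>1$, we imitate $g$ by a random function. Omit the cells with $g_\Gamma=0$ and put

$$z_\Gamma=|g_\Gamma|\Big(\sum_{l\in\Gamma}\tau_l^{-2}\Big)^{1/2},\qquad q_\Gamma=\min(1,A_Nz_\Gamma),\qquad G=\sum_\Gamma\frac{Z_\Gamma}{q_\Gamma}\,g_\Gamma I_{J_\Gamma},$$

where the $Z_\Gamma$ are independent Bernoulli variables with means $q_\Gamma$. Note that $\sum_\Gamma z_\Gamma^2=|g|_\tau^2\le C$. Hölder's inequality and $m\le A_Nn^{p/(1+p)}$ give

$$E\sum_\Gamma\Big|\frac{Z_\Gamma g_\Gamma}{q_\Gamma}\Big|^p=\sum_\Gamma q_\Gamma^{1-p}|g_\Gamma|^p\le Cn^{-p/2}A_N^{1-p}\Big(\sum_\Gamma z_\Gamma^2\Big)^{(1-p)/2}(2m)^{(1+p)/2}\le CA_N^2.$$

By Markov's inequality and (5.6), $\|G\|_V\le CA_N^{3s}=o(V_N)$ with probability tending to one. Let $\bar P$ be the mixture, over $G$, of the null distributions with common curve $f+G$. By (5.7), the rejection probability under $\bar P$ is at most $\alpha+o(1)$.

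It remains to compare $\bar P$ with the null distribution $P_g$ that has the common curve $f+g$. Let $H_\Gamma=Z_\Gamma/q_\Gamma-1$, and let primes denote independent copies. Integrating the product of two normal likelihood ratios gives

$$1+\chi^2(\bar P,P_g)=E\exp\langle G-g,G'-g\rangle=\prod_\Gamma E\exp(z_\Gamma^2H_\Gamma H_\Gamma').$$

If $q_\Gamma=1$, the corresponding factor equals one. Otherwise $q_\Gamma=A_Nz_\Gamma$. The exponent then has mean zero and is bounded in absolute value by $z_\Gamma^2/q_\Gamma^2=A_N^{-2}\le1$. We have $e^x\le1+x+x^2$ for $|x|\le1$, and $EH_\Gamma^2\le1/q_\Gamma$. So the factor is at most

$$1+z_\Gamma^4/q_\Gamma^2=1+z_\Gamma^2/A_N^2.$$

Consequently $\chi^2(\bar P,P_g)\le\exp(C/A_N^2)-1\to0$. The total variation distance therefore tends to zero, and the second part of (5.8) follows.

*Case H.* Let $g_j$ be the mean of $\delta^*$ over $B_j$ with weights $\tau_l^{-2}$, and put $\ell=A_N^{-2}n^{-\gamma}$. Take a smooth function $K:\mathbb R\to[0,1]$ that equals zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Define

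$$g(x)=\sum_jg_j\,K\Big(\frac{x-\min J_j}\ell\Big)K\Big(\frac{t_j-x}\ell\Big).$$

The $j$-th summand is supported in the interior of $J_j$. Hence $\|g^{(\nu)}\|_\infty\le Cn^{-1/2}\ell^{-\nu}$ for $\nu\le d$, and

$$\|g\|_H\le Cn^{-1/2}\ell^{-s}=CA_N^{2s}=o(V_N).$$

This gives the second part of (5.8).

For $l\in B_j$, compare $(\delta_l^*-g(x_l))^2$ with $(\delta_l^*-g_j)^2$. If $a_l=0$, the former is not larger, since $\delta_l^*=0$ and $|g(x_l)|\le|g_j|$. If $a_l=1$, the two agree unless $x_l$ is within $\ell$ of an endpoint of $J_j$, and then they differ by at most $C/n$. By (2.10) the number of such indices is at most

$$Cm(n\ell+\log n)\le C(n/A_N+n^\gamma\log^2n)=o(n).$$

Thus $|\delta^*-g|_\tau^2\le n^{-1}\sum_jQ(B_j)+o(1)$, and Lemma 5.3 completes the proof of (5.8). □

### 5.6 Proof of Theorem 2.3

By (2.1), $cD(m)\le\Lambda_N(1)\le CD(m)$.

*(ii) implies (i).* Apply (5.1) to $z_l=I\{x_l\in U\}$, where $U$ attains $M_N(An^\gamma)$. This gives

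$$D(m)\le M_N(An^\gamma)/n+8An^\gamma/m.$$

The last term tends to zero for each $A$. Hence the infimum in (i) is at least $\liminf_ND(m)>0$.

*(i) implies (ii).* Use (4.1) with $\epsilon$ smaller than the infimum in (i). Then $q_N/n^\gamma\to\infty$, so (2.4) holds. Also $M_N(2m)\ge M_N(q_N)\ge\epsilon n$.

Let $u_\Gamma,v_\Gamma$ be the two counts in the cell $\Gamma$, and let $U$ be the union of those $J_\Gamma$ for which $u_\Gamma>v_\Gamma$. The first inequality of Lemma 5.3, with $\Delta=\sigma_1=\sigma_2=1$, yields

$$\epsilon n\le M_N(2m)\le\sum_\Gamma\min(u_\Gamma,v_\Gamma)\le2\sum_\Gamma\frac{u_\Gamma v_\Gamma}{u_\Gamma+v_\Gamma}\le2nD(m)+Cm.$$

Since $m=o(n)$, we obtain $\liminf_ND(m)\ge\epsilon/2$.

*(ii) implies (iii).* Apply Theorem 3.1(b) with $\Delta=1$.

*(iii) implies (ii).* Let $A_N$ be the sequence that Theorem 3.1(a) assigns to the tests in (iii). Choose $m_-,m_+$ satisfying (2.4) with $m_+\le A_Nn^\gamma$. By (3.1), $\liminf_N\int\Delta^2d\Lambda_N>0$, and (ii) follows because $\Delta$ is bounded. In case H this is the only implication that uses (2.10). □

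### 5.7 Proof of Corollary 2.4

By homogeneity we may take $\mu=\mu_1+\mu_2$. With $\kappa=\kappa_2/\kappa_1$ we have $d\Lambda=L_x(r_1,\kappa r_2)\,d\mu$. In view of Theorem 2.2, it suffices to prove that for every regulated $g$,

$$\sup_t\Big|\sum_{t_j\le t}g(t_j)\lambda_j-\int_0^tg\,d\Lambda\Big|\to0. \tag{5.9}$$

Let $I_1=[0,t_1]$, $I_j=(t_{j-1},t_j]$ for $1<j<m$, and $I_m=(t_{m-1},1]$. The sets $B_j$ and $\{l:x_l\in I_j\}$ can differ only in observations located at $t_1,\dots,t_{m-1}$. There are $o(n)$ such observations in total, by (2.11) and the absence of atoms. Apply (2.11) also to the union of those $I_j$ on which $\hat\mu_i-\mu_i$ is positive, and to the union of the others. We obtain

$$\sum_j\big(|u_j/n-\mu_1(I_j)|+|v_j/n-\kappa\mu_2(I_j)|\big)\to0.$$

In particular $\max_j\mu_1(I_j)\to0$. By Lipschitz continuity we may replace $\lambda_j$ in (5.9) by $L_{t_j}(\mu_1(I_j),\kappa\mu_2(I_j))$.

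Choose nonnegative step functions $\tilde r_i$ with $\int|r_i-\tilde r_i|\,d\mu\le\epsilon$. Choose a finite partition into intervals on which the $\tilde r_i$ are constant and $g,\sigma_1,\sigma_2$ oscillate by at most $\epsilon$. If $I_j$ lies in one of these intervals, homogeneity gives

$$L_{t_j}\Big(\int_{I_j}\tilde r_1\,d\mu,\ \kappa\int_{I_j}\tilde r_2\,d\mu\Big)=\int_{I_j}L_{t_j}(\tilde r_1,\kappa\tilde r_2)\,d\mu.$$

Hence the sum over these $j$ of

$$\Big|g(t_j)L_{t_j}(\mu_1(I_j),\kappa\mu_2(I_j))-\int_{I_j}g\,d\Lambda\Big|$$

is at most $C\epsilon$. The bounded number of other $I_j$, and the one containing $t$, contribute at most $C\max_j\mu_1(I_j)$ each. This proves (5.9).

Finally, $\Lambda\ne0$ exactly when $\mu(r_1r_2>0)>0$, which means that $\mu_1$ and $\mu_2$ are not mutually singular. □

### 5.8 Proof of Proposition 3.2 and Theorem 4.1

By (5.6), indicators of compact intervals are bounded in $\|\cdot\|_V$. The assumption of Proposition 3.2 therefore implies

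$$\epsilon_N:=\sup_J\Big|\sum_{x_l\in J}b_l\Big|\to0,$$

where the supremum is taken over all intervals. Let $U$ attain $M_N(A\sqrt n)$. For any interval $J$, the set $U\cap J$ is a union of at most $A\sqrt n$ intervals. Replacing $a_l$ by $I\{x_l\in U\}$ and using the Cauchy–Schwarz inequality gives

$$\frac1{\sqrt n}\Big|\sum_{x_l\in J}b_la_l\Big|\le A\epsilon_N+C\big(M_N(A\sqrt n)/n\big)^{1/2}\to0.$$

So $n^{-1/2}\sum_lb_la_l\Delta(x_l)\to0$ for every step function $\Delta$. This expression is linear in $\Delta$ and bounded by $C\|\Delta\|_\infty$. The convergence therefore extends to regulated functions, which are uniform limits of step functions. Since $E_{f,0}Z_N\to0$, Proposition 3.2 follows.

For Theorem 4.1, put $\ell_\nu=\sum_{j\le\nu}\lambda_j/\Lambda_N(1)$. Theorem 2.2 and Brownian scaling give

$$K_N=\max_{\nu\le m}\Big|\tilde W_N(\ell_\nu)+\Lambda_N(1)^{-1/2}\sum_{j\le\nu}\Delta(t_j)\lambda_j\Big|+o_p(1)$$

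with standard Brownian motions $\tilde W_N$. The points $\ell_\nu$ partition $[0,1]$ with mesh $O(1/m)$. For $\Delta=0$ this proves convergence in distribution along every bounded sequence $f_N$, and hence validity. With $A\Delta$ in place of $\Delta$, the assumption on the drift and $\Lambda_N(1)\le C$ give

$$K_N\ge cA-\sup_{0\le t\le1}|\tilde W_N(t)|+o_p(1),$$

where $c>0$ does not depend on $A$. This proves the assertion on the power. □
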